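# When does one contour determine a Gaussian random field?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a stationary Gaussian field $X$ on $\mathbb R^d$, $d\ge2$, can be recovered from the exact observation of one excursion set $\{X>u\}$.

Our first contribution concerns fields with non-degenerate gradient whose spectral measure integrates $\exp(|\xi|^\alpha)$ for some $\alpha>1$, band-limited fields included. We prove that their complex level sets are almost surely connected. Consequently, any piece of contour determines $X-u$ up to a factor, with no knowledge of the covariance.

Our second contribution is a sharp threshold for fields of known law with spectral density comparable to $(1+|\xi|)^{-\beta}e^{-a|\xi|^\alpha}$. If $\alpha>1$, or if $\alpha=1$ and $\beta\le (d+1)/2$, the image in any window that meets the level set determines the whole field. In all other cases, even the excursion set on all of $\mathbb R^d$ does not. In particular, some real-analytic fields are not determined by their excursion set.

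**Keywords** Random field geometry; Excursion sets; Palm measure; Kriging; Gaussian analytic functions.

## 1 Introduction

### 1.1 Contours versus full observation

Thresholding turns a random field into a black and white image, from which one usually estimates a few parameters. Azaïs, Dalmao and De Castro [2025] estimate the anisotropy from the normals to one level set. They compare their estimator with an oracle that sees the whole field, and their simulations can hardly tell the two apart. They conclude that thresholding loses very little. That comparison concerns one statistic, and we ask the corresponding question for the field itself: *When does the observation of one excursion set lose no information at all?*

A Matérn field does lose information, since a small bump added away from the contour leaves the image unchanged. A real-analytic field admits no bump, so one might expect analyticity to be the dividing line. It is not. If the spectral density has an exponential tail, the field extends holomorphically to a tube in $\mathbb C^d$. What matters is whether its variance blows up at the boundary of that tube.

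Our contributions are the following.

- *Connectedness.* For entire covariances of finite order, the complex level set is connected, and a piece of contour determines $X-u$ up to a factor (Theorem 1).
- *An all-or-nothing threshold.* For spectral densities comparable to $(1+|\xi|)^{-\beta}e^{-a|\xi|^\alpha}$, we decide every pair $(\alpha,\beta)$, including the critical one (Theorem 2).
- *A link with kriging.* The Palm distribution reduces the question to the existence of functions of the reproducing kernel Hilbert space that vanish on the contour (Propositions 4 and 5).

### 1.2 Outline

Section 1.3 fixes the framework and Section 2 reviews earlier work. Section 3.1 treats entire covariances. The threshold is stated in Section 3.2 and proved in Sections 3.3 to 3.6. Section 4 discusses the scope of the results. Two auxiliary lemmas are proved in the Appendix.

### 1.3 Notation, assumptions and framework

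Throughout, we assume:

$(\mathbb A_X)$ $d\ge2$, and $X$ is a stationary Gaussian field on $\mathbb R^d$ with $\mathcal C^2$ paths and non-degenerate $\Lambda=\mathrm{Var}(\nabla X(0))$.

We normalize $X$ to have mean $0$ and variance $1$, and denote its spectral measure by $\rho$. We fix a level $u\in\mathbb R$ and set $F=X-u$. We write $\langle z\rangle=(1+|z|^2)^{1/2}$ and $z\cdot z=\sum z_j^2$. The constants $c,C$ change from line to line, and they may be random in almost sure statements.

**Excursion and level sets.** For an open set $\mathcal T$, let
$$\mathcal E(\mathcal T)=\{t\in\mathcal T:X(t)>u\},\qquad \mathcal L(\mathcal T)=\{t\in\mathcal T:X(t)=u\}.$$
A *piece* is a non-empty relatively open subset of $\mathcal L(\mathbb R^d)$.

**Spectral assumptions.** We use one of the two following conditions.

$(\mathbb A_{\rm ent})$ $\int\exp(|\xi|^\alpha)\,\rho(d\xi)<\infty$ for some $\alpha>1$.

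$(\mathbb A_{\alpha,\beta})$ $\rho$ has a density $f$ with $f\ge cf_*$ everywhere and $f\le Cf_*$ outside a ball, where $f_*(\xi)=\langle\xi\rangle^{-\beta}e^{-a|\xi|^\alpha}$ with $a,\alpha>0$ and $\beta\in\mathbb R$.

Geometric anisotropy is covered by a linear change of variables.

**Reproducing kernel space.** The space $\mathbb H$ consists of the real functions $h(t)=\int e^{it\cdot\xi}g(\xi)\rho(d\xi)$, with norm $\|h\|^2=\int|g|^2d\rho$. We denote by $\mathbb H_*$ the space associated with the density $f_*$.

**Complexification.** Write $z=x+iy$ and $L(y)=\int e^{2y\cdot\xi}\rho(d\xi)$. Suppose that $L$ is finite on an open convex symmetric set $\Omega$. Then $X$ and the elements of $\mathbb H$ extend holomorphically to the tube $\mathbb D=\mathbb R^d+i\Omega$, with
$$\mathbb E|X(z)|^2=L(y),\qquad \mathbb E X(z)^2=1 .$$
The *complex level set* is $Z=\{z\in\mathbb D:F(z)=0\}$. It is almost surely a complex manifold (Lemma 10). A piece is a totally real submanifold of $Z$ of maximal dimension. Hence a holomorphic function vanishing on a piece vanishes on every component of $Z$ that meets it.

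## 2 Existing results

### 2.1 Estimation from excursion sets

The contour method is due to Cabaña [1987]. It was developed by Berzin [2021] and Azaïs, Dalmao and De Castro [2025]. Klatt, Hörmann and Mecke [2022] use Minkowski tensors, and Biermé and Desolneux [2025] use Lipschitz–Killing curvatures. These methods estimate finitely many parameters from a large window.

### 2.2 Reconstruction from zeros

Logan [1977] recovers certain one-dimensional band-pass signals from their zero crossings. The closest work to ours is that of Curtis, Shitz and Oppenheim [1987]. They show that a band-limited signal in two variables is determined by its crossings under an *irreducibility hypothesis*, and the idea of passing to the complex zero set comes from this line of work. Irreducibility is generic for polynomials [Hayes and McClellan, 1982; Fannjiang, 2012]. That is a finite-dimensional fact, and it does not pass to limits. Theorem 1 proves irreducibility for every spectral measure satisfying $(\mathbb A_X)$ and $(\mathbb A_{\rm ent})$.

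For Gaussian analytic functions in the disc, Peres and Virág [2005, Theorem 6] recover the modulus from the zeros. Lyons and Zhai [2018] show that such zero sets are uniqueness sets for various spaces. Both papers use *all the complex zeros*, whereas we observe only a piece of the real zero set.

## 3 Main results

### 3.1 Entire covariances

Let $\mathcal G$ be the deterministic class of entire functions $G$ of finite order on $\mathbb C^d$ such that:

- $G$ is real on $\mathbb R^d$, and $\int_{\mathbb R^d}\big|\log|G(t)|\big|\,\langle t\rangle^{-d-1}dt<\infty$;
- the set $\{G=0\}\subset\mathbb C^d$ is connected, and $\nabla G\neq0$ on it.

**Theorem 1 (One piece of contour determines the field).** *Under $(\mathbb A_X)$ and $(\mathbb A_{\rm ent})$, almost surely $X-u\in\mathcal G$. Moreover, two functions of $\mathcal G$ whose real zero sets share a non-empty relatively open subset are proportional. Hence any piece determines $X-u$ up to a factor, by a rule that involves neither $u$ nor the law of $X$.*

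The proof is a transcendental version of the Euler–Jacobi vanishing theorem. It uses the classical fact that traces of residues are holomorphic; see Griffiths [1976].

*Proof.* **Step 1: two almost sure bounds.** The function $\varphi=\frac12\log L$ is convex and non-negative. It satisfies $\varphi(y)\ge c|y|-C$, because $\Lambda$ is non-degenerate. Splitting the spectral integrals at $|\xi|^{\alpha-1}=4|y|$ gives
$$\mathbb E|\nabla X(z)|^2\le C\langle y\rangle^CL(y),\qquad \varphi+|\nabla\varphi|\le C\langle y\rangle^C .$$
Almost surely $\int|F|^2e^{-2\varphi}\langle z\rangle^{-2d-1}dz<\infty$, since its expectation is finite. The sub-mean inequality on balls of radius $\langle y\rangle^{-C}$ gives the first bound below, and Lemma 10 gives the second:
$$|F(z)|\le C\langle z\rangle^Ce^{\varphi(y)},\qquad \int_Z\frac{\langle z\rangle^{-C}e^{\varphi(y)}}{|\nabla F|}\,d\mathcal H^{2d-2}<\infty. \tag{1}$$
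In particular $F$ has finite order. The logarithmic integral in the definition of $\mathcal G$ has finite expectation. It remains to deduce from (1) that $Z$ is connected.

**Step 2: choice of lines.** Suppose that a component $A$ differs from $Z$. A complex line through a point of $A$ and a point of $Z\setminus A$ is not contained in $Z$. By Hurwitz's theorem, all nearby lines also meet both sets. So there is an open set of parallel lines meeting both, with a direction $v$ such that $\mathrm{Re}\,v$ and $\mathrm{Im}\,v$ are linearly independent. Take unitary coordinates $(\zeta,z')\in\mathbb C\times\mathbb C^{d-1}$, with $\zeta$ along $v$. On each such line, $\varphi\ge c|\zeta|-C$.

Let $g$ denote the restriction of $F$ to a line. The projection $Z\to\mathbb C^{d-1}$ has Jacobian $|\partial_1F|^2/|\nabla F|^2$. By Sard's theorem, the area formula and (1), on almost every line the zeros of $g$ are simple and
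$$\sum_{g(\zeta)=0}\frac{e^{7\varphi(\zeta)/8}}{|g'(\zeta)|}<\infty. \tag{2}$$

**Step 3: vanishing of the traces.** Consider the measures
$$\mu_j=\mathbf 1_A\,\overline{\partial_jF}\,|\nabla F|^{-2}\,\mathcal H^{2d-2}.$$
Near any point, either they all vanish or they equal $\pi^{-1}\bar\partial_j(1/F)$. Hence $\bar\partial_j\mu_1=\bar\partial_1\mu_j$.

Let $K$ be the Fourier transform of a smooth probability density on the unit ball of $\mathbb R^d$. Put $k(z)=\zeta^nK(z/l)$, for integers $n\ge0$ and $l$ large. By the Paley–Wiener estimates and (1), the measures $k\mu_j$ are finite. Since $k$ is entire, they satisfy the same relations. Integrating out $\zeta$ shows that the image of $k\mu_1$ on $\mathbb C^{d-1}$ is annihilated by every $\bar\partial_j$. This image is therefore an integrable entire function, hence zero. By the area formula, its density is $\sum_A k/g'$, where $\sum_A$ runs over the zeros of $g$ that lie in $A$. Letting $l\to\infty$ and using (2), we obtain on almost every line
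$$\sum\nolimits_A\frac{\zeta^n}{g'(\zeta)}=0\qquad\text{for all }n\ge0. \tag{3}$$

**Step 4: interpolation.** Fix a line that meets $A$ and $Z\setminus A$ and satisfies (2) and (3). Set
$$M(w)=\sum\nolimits_A\frac1{g'(\zeta)(w-\zeta)},\qquad U(w)=\sum\nolimits_A\frac{e^{3\varphi(\zeta)/4}}{|g'(\zeta)|\,|w-\zeta|}.$$
Given $w$, convexity provides $\lambda\in\mathbb C$ such that $\mathrm{Re}\,\lambda(\zeta-w)\le\frac34(\varphi(\zeta)-\varphi(w))$ for all $\zeta$. By (2), the function $s\mapsto\sum_Ae^{s\lambda\zeta}/g'(\zeta)$ is holomorphic near $[0,1]$. By (3), it vanishes identically. Now
$$\frac{e^{\lambda(\zeta-w)}-1}{\zeta-w}=\lambda\int_0^1e^{s\lambda(\zeta-w)}ds,$$
so we may insert the factor $e^{\lambda(\zeta-w)}$ in the sum defining $M(w)$. This gives $|M|\le e^{-3\varphi/4}U$.

The function $gM$ is entire. It equals $1$ at the zeros in $A$ and $0$ at the other zeros. Hence $H=M(1-gM)$ is entire. By (1),
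$$|H|\le e^{-3\varphi/4}U+C\langle w\rangle^Ce^{-\varphi/2}U^2,\qquad\text{so}\qquad |H|^{1/2}\le Ce^{-c|w|}(1+U).$$
Thus the subharmonic function $|H|^{1/2}$ is integrable on $\mathbb C$, and $H=0$. Then $gM$ is constant, although it takes both values $0$ and $1$. This contradiction shows that $Z$ is connected.

**Step 5: uniqueness in $\mathcal G$.** If $G,\tilde G\in\mathcal G$ share a piece, connectedness implies that they have the same complex zeros, all simple. By Hadamard's theorem on the lines through a fixed point, $\tilde G=\pm e^PG$ for a real polynomial $P$. The logarithmic condition gives $\int|P|\langle t\rangle^{-d-1}dt<\infty$, so $P$ is constant. ∎

**Remark 1.** Theorem 1 applies to the Gaussian covariances simulated by Azaïs, Dalmao and De Castro [2025]. Their oracle is invariant under affine changes of $X$, so it is a function of the contour. The theorem also applies to monochromatic waves, and to all band-limited fields satisfying $(\mathbb A_X)$.

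### 3.2 The threshold

In this section the law of $X$ and the level $u$ are known.

**Theorem 2 (All or nothing).** *Assume $(\mathbb A_X)$ and $(\mathbb A_{\alpha,\beta})$.*

*(a) Suppose that $\alpha>1$, or that $\alpha=1$ and $\beta\le(d+1)/2$. Then for every open set $\mathcal T$ and every $t\in\mathbb R^d$,*
$$X(t)=\mathbb E[X(t)\mid\mathcal E(\mathcal T)]\qquad\text{almost surely on }\{\mathcal L(\mathcal T)\ne\emptyset\}.$$

*(b) Suppose that $\alpha<1$, or that $\alpha=1$ and $\beta>(d+1)/2$. Then for all $s\ne t$ and every measurable $\Psi$,*
$$\mathbb P\big(X(t)=\Psi(\mathcal E(\mathbb R^d),X(s))\big)=0.$$

The extra observation $X(s)$ in (b) shows that more than a scale factor is lost.

When $\alpha=1$, we rescale so that $a=2$ and $\mathbb D=\{|y|<1\}$, and we put
$$\nu=\frac{d+1}2-\beta.$$
Laplace's method on the sphere gives, for $m\ge0$,
$$\mathbb E|\nabla^mX(z)|^2\asymp\int_0^\infty\langle\lambda\rangle^{2m+\nu-1}e^{-2(1-|y|)\lambda}\,d\lambda. \tag{4}$$
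So case (a) holds exactly when the variance is unbounded in the tube.

**Remark 2 (Smoothing can destroy recovery).** For $\nu>0$, the generalized Cauchy covariance $(1+|t|^2)^{-\nu}$ has spectral density proportional to $|\xi|^{\nu-d/2}K_{\nu-d/2}(|\xi|)$. It satisfies $(\mathbb A_{1,\beta})$ with $\beta=(d+1)/2-\nu$, so it falls under (a). Applying $(1-\Delta)^{-k}$ with $4k>\nu$ produces a smoother, still analytic, field that falls under (b).

**Remark 3.** For $\alpha<1$ the proof uses only the bound $f\ge cf_*$. It therefore covers the Matérn fields with $\mathcal C^2$ paths.

### 3.3 Palm distributions and kriging

A closed rectangular box with an oriented axis is *adapted* to a path $g$ if three conditions hold: the derivative of $g$ along the axis is positive on the box, $g<u$ on the bottom face, and $g>u$ on the top face. The level set is then a graph over the base. We observe it along segments that are parallel to the axis and join the two faces.

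**Lemma 3 (Palm law given crossings).** *Let $X$ be a Gaussian field, not necessarily centered or stationary, with $\mathcal C^2$ paths and non-degenerate finite-dimensional laws. Let $\ell_1,\dots,\ell_N$ be oriented segments, no two collinear, and let $\partial_j$ be the derivative along $\ell_j$. Let $\Gamma$ be a Borel set of paths that take the value $u$ exactly once on each $\ell_j$, at a point $t_j$ where $\partial_jg>0$. Given $X\in\Gamma$ and $\mathbf t=(t_j)$, the law of $X$ is proportional to*
$$\mathbf 1_\Gamma(g)\prod_{j\le N}\partial_jg(t_j)\;\mathbb P_{\mathbf t}(dg), \tag{5}$$
*where $\mathbb P_{\mathbf t}$ is the Gaussian regression of $X$ on $X(t_1)=\dots=X(t_N)=u$.*

*Proof.* Almost surely the zeros of $F$ on the segments are simple and avoid the intersections of segments. Apply the weighted Kac–Rice formula [Azaïs and Wschebor, 2009, Theorem 6.4] to $\mathbf t\mapsto(X(t_j))_j$, whose Jacobian matrix is diagonal. For a weight $\vartheta\ge0$, and with $p_{\mathbf t}$ the density of $(X(t_j))_j$ at $(u,\dots,u)$, it reads
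$$\mathbb E\sum_{\mathbf t:\,X(t_j)=u\ \forall j}\vartheta(\mathbf t,X)=\int p_{\mathbf t}\int\vartheta(\mathbf t,g)\prod_j|\partial_jg(t_j)|\,\mathbb P_{\mathbf t}(dg)\,d\mathbf t .$$
Both sides define measures, so the identity extends from continuous to Borel weights. On $\Gamma$ the sum has exactly one term. ∎

**Proposition 4 (Recovery).** *Assume $(\mathbb A_X)$ and that $\rho$ has a positive density. Suppose that, almost surely, no non-zero $h\in\mathbb H$ vanishes on a piece. Then the conclusion of Theorem 2(a) holds.*

*Proof.* Fix a box in $\mathcal T$, and segments $\ell_1,\ell_2,\dots$ over a dense subset of its base. Let $\Gamma_N$ be the event that each of the first $N$ segments carries exactly one zero of $F$, with positive derivative. Let $\mathcal F_N$ be generated by the events $\Gamma_j$ and the variables $t_j\mathbf 1_{\Gamma_j}$, $j\le N$. Up to null sets, $\mathcal F_N\subset\sigma(\mathcal E(\mathcal T))$.

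For fixed $\mathbf t$, the paths of $\Gamma_N$ with these crossings form a convex set. So the density in (5) is log-concave. A log-concave reweighting of a Gaussian measure does not increase the variance of a linear functional [Brascamp and Lieb, 1976, Theorem 5.1]. In infinite dimension, apply this to the one-dimensional marginal, whose weight is log-concave by Prékopa's theorem. On $\Gamma_N$ we thus have the kriging bound
$$\mathrm{Var}(X(t)\mid\mathcal F_N)\le\mathrm{Var}_{\mathbb P_{\mathbf t}}X(t)=\sup\{h(t)^2:\|h\|\le1,\ h(t_1)=\dots=h(t_N)=0\}.$$

If the box is adapted to $X$, the $t_j$ are dense in a piece. The right-hand side then decreases to $0$. By martingale convergence, $X(t)=\mathbb E[X(t)\mid\mathcal F_\infty]$ on an $\mathcal F_\infty$-event that contains, up to a null set, the event that the box is adapted. Finally, there is a countable family of boxes of which one is adapted, almost surely, whenever $\mathcal L(\mathcal T)\ne\emptyset$. ∎

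**Proposition 5 (Non-recovery).** *Assume $(\mathbb A_X)$ and $f\ge cf_*$ with $\alpha\le1$. Fix $s\ne t$. Suppose that, almost surely, some $h\in\mathbb H_*$ satisfies*
$$h=0\ \text{ and }\ \nabla h=0\ \text{ on }\mathcal L(\mathbb R^d),\qquad h(s)=0,\qquad h(t)\ne0. \tag{6}$$
*Then the conclusion of Theorem 2(b) holds for $s$ and $t$.*

The function $h$ depends on $X$, so the Cameron–Martin theorem does not apply directly. We use (5) instead.

*Proof.* **Step 1: localization.** Let $\chi(p)=e^{-|p|^2}$. We have $f_*(\xi-\xi')\le Ce^{C|\xi'|}f_*(\xi)$, so Young's inequality shows that multiplication by $\chi$ is bounded on $\mathbb H_*\subset\mathbb H$. Let $X_*$ have spectral density $f_*$, and put $X_0=\varepsilon_0\chi X_*$. For small $\varepsilon_0$, the reproducing kernel space $\mathbb H_0=\chi\mathbb H_*$ of $X_0$ embeds contractively in $\mathbb H$. We may therefore write $X=Y+X_0$ with independent Gaussian summands. The function $\chi h\in\mathbb H_0$ still satisfies (6). From now on we condition on $Y$.

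The field $X_0$ lies in the separable Banach space $B$ of $\mathcal C^1$ functions with $e^{|p|^2/2}(|g|+|\nabla g|)\to0$ at infinity, equipped with the weighted supremum norm.

By Lemma 11, each $p\in\mathcal L(\mathbb R^d)$ is the center of an adapted box whose sides, and whose margins in the three defining inequalities, are at least $c\langle p\rangle^{-C}$. Choose a locally finite family of such boxes whose half-size copies cover the level set. Outside these boxes, Lemma 11 gives $|F(p)|\ge c\langle p\rangle^{-C}$. Hence $X_0$ lies in an open ball $V\subset B$ with the following property: every box is adapted to every path of $Y+V$, and all these paths lie on the same side of $u$ at each point outside the boxes.

By separability, countably many such balls cover almost all values of $X_0$. Fix one of them. Choose segments $\ell_1,\ell_2,\dots$, no two collinear, over dense subsets of the bases of its boxes. On $\{X_0\in V\}$, the crossings $(t_j)_{j\ge1}$ determine $\mathcal E(\mathbb R^d)$.

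**Step 2: a free direction.** In $\mathbb H_0$, project the reproducing kernel at $t$ onto the subspace
$$\{k:\ k(s)=0,\ k(t_j)=0,\ \nabla k(t_j)=0\text{ for }j\le N\}.$$
Denote the norm of this projection by $b_N$, and the normalized projection by $k_N$. Then $k_N(t)=b_N$. By (6), $b_N$ decreases to a limit $b_\infty>0$.

Under $\mathbb P_{\mathbf t}$, write $X=X^\perp+Sk_N$, with $S$ standard normal and independent of $X^\perp$. Neither $X(s)$ nor the product in (5) depends on $S$. So, given $X_0\in V$, $\mathbf t$ and $X^\perp$, the variable $S$ is standard normal conditioned to lie in the interval
$$I=\{v: X^\perp+vk_N\in Y+V\}.$$

Let $V_\eta$ be the set of points of $V$ at distance more than $\eta$ from its complement. We have $\|k_N\|_B\le C$. So $X_0\in V_\eta$ implies $I\supset[S-c\eta,S+c\eta]$. The normal density satisfies $\phi(S+v)+\phi(S-v)\ge2e^{-v^2/2}\phi(S)$. Hence the conditional density of $S$ is at most $C_\eta$ at all such points. For every function $\Psi_N$ of $(t_1,\dots,t_N,X(s))$, it follows that
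$$\mathbb P\big(X_0\in V_\eta,\ b_N\ge\eta,\ |X(t)-\Psi_N|\le\varepsilon\ \big|\ Y\big)\le C'_\eta\,\varepsilon,$$
with $C'_\eta$ independent of $N$. On $\{X_0\in V\}$, the variable $\Psi(\mathcal E(\mathbb R^d),X(s))$ is a limit in probability of such $\Psi_N$. We let $N\to\infty$, then $\varepsilon\to0$, then $\eta\to0$. ∎

### 3.4 Unbounded variance: every piece is a uniqueness set

**Proposition 6.** *Assume $(\mathbb A_X)$ and $(\mathbb A_{1,\beta})$ with $\nu\ge0$. Almost surely, no non-zero $h\in\mathbb H$ vanishes on a piece.*

*Proof.* **Step 1: reduction to the plane.** The restriction of $X$ to an affine plane satisfies $(\mathbb A_{1,\beta-(d-2)/2})$, with the same $a$ and the same $\nu$. The restriction of $h$ belongs to the corresponding reproducing kernel space. Suppose that $h$ vanishes on $\mathcal L(\mathcal T)\neq\emptyset$, where $\mathcal T$ is a ball. Pick two points of $\mathcal T$ where $F$ has opposite signs. Every plane passing close to both meets $\mathcal L(\mathcal T)$. The case $d=2$, applied to a countable dense family of planes, shows that $h$ vanishes on an open set. Hence $h=0$. So we assume $d=2$.

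**Step 2: a holomorphic function on a component.** Suppose that $h\ne0$ vanishes on a piece. It then vanishes on a component $A$ of $Z$, to some exact order $m\ge1$. The function $q=h/F^m$ is holomorphic near $A$ and is not identically zero on $A$. Differentiating $h=qF^m$ gives, in any linear coordinates,
$$|q|\le C\,|\nabla^mh|\,/\,|\nabla F|^m\qquad\text{on }A. \tag{7}$$
We will show that $q=0$ on $A$, which is a contradiction.

We begin with a crude bound. By (4), $|\nabla^mh|\le C(1-|y|)^{-C}$. By (4) and Lemma 10, $\langle x\rangle^{-3}(1-|y|)^{C}/|\nabla F|$ is almost surely integrable on $Z$. On a complex curve, a non-negative subharmonic function satisfies Lelong's sub-mean inequality $g(z)\le(\pi r^2)^{-1}\int_{A\cap B(z,r)}g$. Taking $g=|q|^{1/m}$ and $r=(1-|y|)/2$, we get
$$|q(z)|\le C\big(\langle x\rangle/(1-|y|)\big)^C\qquad\text{on }A. \tag{8}$$

**Step 3: cells.** Let $\delta=2^{-n}$, with $n$ large. A *cell* has a center $\mathsf c=x_{\mathsf c}+i(1-\delta)\omega$, where $|\omega|=1$, and a chart
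$$T_{\mathsf c}(w)=\mathsf c+\delta w_1\,\omega+\sqrt\delta\,w_2\,\omega^\perp,\qquad w\in\mathbb C^2,\ |w|<\tfrac12 .$$
The chart has real Jacobian $\delta^3$. Its image lies in the shell $\Sigma=\{\delta/4\le1-|y|\le3\delta/2\}$.

Take $\omega$ in a $c\sqrt\delta$-net of the circle, and $x_{\mathsf c}$ in the lattice $c(\delta\mathbb Z\omega+\sqrt\delta\,\mathbb Z\omega^\perp)$. This gives $O(n^2\delta^{-2})$ cells with bounded overlap, such that the sets $T_{\mathsf c}(\{|w|<1/8\})$ cover $\{|y|=1-\delta,\ |x|\le n\}$. Put $F_{\mathsf c}=\delta^{\nu/2}F\circ T_{\mathsf c}$.

**Lemma 7.** *Fix $\theta>0$. Almost surely, for all large $n$, each of these cells has a radius $r\in[1/8,1/4]$ such that $|F_{\mathsf c}|+|\nabla F_{\mathsf c}|\ge\delta^\theta$ on the sphere $|w|=r$.*

*Proof.* Fix $k\ge3/(2\theta)$ distinct radii in $[1/8,1/4]$, and take one point on each sphere. We first claim that the vector of values and gradients of $F_{\mathsf c}$ at these points has a density on $\mathbb C^{3k}$ that is bounded uniformly in the points, the cell and large $n$.

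Consider the frequencies $\xi=-\delta^{-1}\eta_1\omega+\delta^{-1/2}\eta_2\omega^\perp$ with $\eta\in[1,2]\times[0,1]$. There $|\xi|\le\eta_1/\delta+1/2$, so
$$f\ge f_0:=c\,\delta^{3/2-\nu}e^{-2\eta_1/\delta}.$$
Hence $X$ has an independent summand $W(z)+\overline{W(\bar z)}$, where $W(z)$ is the integral of $e^{iz\cdot\xi}\sqrt{f_0}$ over these frequencies against a complex white noise. The second term is exponentially small in $1/\delta$ on the cell, in mean square. The function $\delta^{\nu/2}W\circ T_{\mathsf c}$ has the law of
$$c\int_{[1,2]\times[0,1]}e^{-\eta_1}e^{i(-\eta_1w_1+\eta_2w_2)}\,\mathcal W(d\eta),$$
with $\mathcal W$ a complex white noise. This law depends neither on $n$ nor on the cell. Its values and gradients at distinct points are non-degenerate, because exponential monomials are linearly independent. The claim follows by compactness.

Let $\varepsilon=\delta^\theta$. By (4), $\mathbb E|F_{\mathsf c}(w)|^2\le Cn$. By Cauchy's estimates and Gaussian moments, the $\mathcal C^2$ norm of $F_{\mathsf c}$ on $\{|w|\le1/3\}$ is at most $\varepsilon^{-1/6}$, outside an event of probability $O(\delta^3)$. Suppose that this bound holds and that all $k$ radii fail. Then each sphere has a point of a fixed $\varepsilon$-net, of cardinality $O(\varepsilon^{-3})$, at which $|F_{\mathsf c}|+|\nabla F_{\mathsf c}|\le C\varepsilon^{5/6}$. By the claim, this has probability $O((\varepsilon^{-3}\varepsilon^{5})^k)=O(\delta^3)$. A union bound and the Borel–Cantelli lemma conclude. ∎

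We apply Lemma 7 with $\theta=1/(8m)$. The exceptional null set can be chosen independently of $m$ and $h$. Define
$$e_{\mathsf c}(h)=\delta^\nu\int_{|w|<1/2}|\nabla(h\circ T_{\mathsf c})|^2dw .$$
Apply (7) on the sphere given by Lemma 7, then Cauchy's estimates, then the maximum principle on $A$. Since $\nu\ge0$, we have $\delta^{m\nu}\le\delta^\nu$, and we obtain
$$|q|^2\le C\delta^{-1/4}e_{\mathsf c}(h)\qquad\text{on }A\cap T_{\mathsf c}(\{|w|<1/8\}). \tag{9}$$

**Step 4: the energy of $h$.** On a cell, $|y-\omega|\le C\sqrt\delta$. The integrand of $e_{\mathsf c}(h)$, including the factor $\delta^\nu$, is therefore at most a constant times
$$Dh:=\delta^\nu\big(\delta^2|\nabla h|^2+\delta\,|y^\perp\cdot\nabla h|^2\big).$$
The corresponding Fourier weight is
$$\sigma(y,\xi)=\delta^\nu\big(\delta^2|\xi|^2+\delta\,|y^\perp\cdot\xi|^2\big)e^{-2y\cdot\xi}.$$
Put $\lambda=\langle\xi\rangle$. By Laplace's method, for $y$ in the shell, the mean of $\sigma f_*$ over the angle between $y$ and $\xi$ is at most
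$$C\delta^\nu(\delta^2\lambda^2+\delta\lambda)\,\lambda^{\nu-2}e^{-\delta\lambda/2}\le C\delta/\lambda .$$

Split $h=h_1+h_2$ according to whether $|\xi|\le\delta^{-1/2}$ or not. The Cauchy–Schwarz inequality gives, on $\Sigma$,
$$Dh_1\le\|h\|^2\int_{|\xi|\le\delta^{-1/2}}\sigma\,d\rho\le C\delta^{1/2}.$$
For $h_2$, apply Plancherel's identity in $x$, then integrate in $y$ over an annulus of width $O(\delta)$. This gives $\int_\Sigma Dh_2\le C\delta\cdot\delta^{3/2}$. Dividing by the Jacobian $\delta^3$ and using bounded overlap, we get
$$\max_{\mathsf c}e_{\mathsf c}(h_1)\le C\delta^{1/2},\qquad\sum_{\mathsf c}e_{\mathsf c}(h_2)\le C\delta^{-1/2}. \tag{10}$$

**Step 5: the maximum principle.** For each cell, set $p=x_{\mathsf c}+i\omega$ and
$$Q_{\mathsf c}(z)=2i\,\omega\cdot(z-p)+\tfrac12(z-p)\cdot(z-p).$$
Then $\mathrm{Re}\,Q_{\mathsf c}=1-|y|^2+\frac12|z-p|^2>0$ on $\mathbb D$. On the cell, $\mathrm{Re}\,Q_{\mathsf c}\ge c\delta$ and $|Q_{\mathsf c}|\le C\delta$. So $\mathrm{Re}(\delta/Q_{\mathsf c})$ is a positive pluriharmonic function on $\mathbb D$, bounded below by a constant on the cell. Let
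$$\psi=C'\delta^{-1/4}\sum_{\mathsf c}e_{\mathsf c}(h_2)\,\mathrm{Re}(\delta/Q_{\mathsf c}),\qquad g=|q\,e^{-z\cdot z}|^2 .$$

For $C'$ large, $g\le\psi+o(1)$ uniformly on $A\cap\{|y|=1-\delta\}$, as $n\to\infty$. This follows from (9) and (10) when $|x|\le n$, and from (8) when $|x|>n$. By (8) again, $g\to0$ as $|x|\to\infty$ in $A\cap\{|y|\le1-\delta\}$. The maximum principle extends the inequality to this whole set. At a fixed point $z\in A$, (10) gives
$$\psi(z)\le C_z\,\delta^{-1/4}\,\delta^{-1/2}\,\delta\longrightarrow0.$$
Hence $q=0$ on $A$. ∎

### 3.5 Bounded variance: an invisible perturbation

We now build the function required by (6). Multiplying $F$ by a nice function is not enough, because the product is as rough as $F$ at the boundary of the tube. Instead we look for a function that continues across the boundary wherever $F\ne0$, and that vanishes to high order on $Z$. This is in the spirit of the construction of Carleson [1952] in the disc.

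We use the Hörmander–Bombieri theorem [Hörmander, 1990, Theorem 4.4.4]. Let $\Phi$ be plurisubharmonic on a pseudoconvex open set $D\subset\mathbb C^d$, with $e^{-\Phi}$ integrable near a point $t\in D$. Then some holomorphic function $h$ on $D$ satisfies $h(t)=1$ and $\int_D|h|^2e^{-\Phi}\langle z\rangle^{-6d}dz<\infty$.

**Lemma 8.** *Let $G$ be holomorphic on $\mathbb D=\{|y|<1\}$, and bounded and uniformly $\gamma$-Hölder on $\overline{\mathbb D}$, with $0<\gamma<1$. Let $t\in\mathbb D$ with $G(t)\ne0$, and let $k\ge1$. There is a holomorphic $h$ on $\mathbb D$ such that $h(t)=1$ and*
$$|\nabla^jh(z)|\le C\langle z\rangle^{3d}|G(z)|^2,\qquad 0\le j\le k .$$

*Proof.* Let $z^\flat$ be the point of $\overline{\mathbb D}$ nearest to $z$, and set $G^*(z)=G(z^\flat)$. Put $K_\varepsilon(z)=\varepsilon^{-d}e^{-\pi z\cdot z/\varepsilon^2}$. The entire function
$$G_\varepsilon(z)=\int_{\mathbb R^d}G(p+x)\,K_\varepsilon(z-p-x)\,dx$$
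does not depend on $p\in\overline{\mathbb D}$, by Cauchy's theorem. We take $p=z^\flat$. After multiplying $G$ by a small constant, we may assume that its Hölder constant is at most $1$, that $|G|\le e^{-64}$, and that
$$|G_\varepsilon(z)-G^*(z)|\le\varepsilon^\gamma\qquad\text{whenever }|z-z^\flat|\le\varepsilon. \tag{11}$$

**Step 1: a larger domain.** Put $N=2^{13}/\gamma$ and
$$\mathbb D'=\Big\{z:\ \sup_{p\in\overline{\mathbb D}}\big(|y|^2-1-\tfrac12|z-p|^2-|G(p)|^N\big)<0\Big\}\supset\mathbb D.$$
Each function under the supremum is pluriharmonic in $z$, and the supremum is continuous. So $\mathbb D'$ is open and pseudoconvex.

The choice $p=z^\flat$ shows two things. On $\mathbb D'$ we have $|z-z^\flat|\le|G^*(z)|^N$. Moreover, the zeros of $G^*$ in $\mathbb D'$ lie in $\mathbb D$.

Conversely, let $z\in\mathbb D$ and $b=|G(z)|>0$. Every $p\in\overline{\mathbb D}$ satisfies $|G(p)|\ge b/2$ or $|p-z|\ge(b/2)^{1/\gamma}$. Since $N\ge2/\gamma$, it follows that
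$$B(z,cb^N)\subset\mathbb D',\qquad\text{and}\qquad|G^*|\le2b\ \text{ on this ball}. \tag{12}$$

**Step 2: a plurisubharmonic weight.** We glue the approximations $G_\varepsilon$ by taking maxima, as in Richberg [1968]. For integers $j\ge0$, let $\varepsilon_j=\exp(-128\cdot4^j/\gamma)$ and
$$\Phi_j=(1+2^{-j})\log|G_{\varepsilon_j}|-2^j .$$
At a point of $\mathbb D'$ where $G^*\ne0$, put $\tau=-\log|G^*|\ge64$ and $v_j=2^j/\sqrt\tau$. If $v_j\in[1/8,8]$, then $|G^*|^N\le\varepsilon_j$ and $\varepsilon_j^\gamma\le e^{-2\tau}$. So (11) gives
$$\big|\Phi_j+\tau+\sqrt\tau\,(v_j+v_j^{-1})\big|<1. \tag{13}$$
Define $\Phi=\max\{\Phi_j:v_j\in[1/8,8]\}$.

Some $j$ has $v_j+v_j^{-1}<2.2$, whereas $v_j+v_j^{-1}>4$ when $v_j\notin[1/4,4]$. By (13), the maximum is attained only at indices with $v_j\in[1/4,4]$. Thus $\Phi$ is locally the maximum of a fixed finite family of plurisubharmonic functions. By (13) again, $\Phi\le\log|G^*|$. Setting $\Phi=-\infty$ on the zeros of $G^*$, we obtain a plurisubharmonic function on $\mathbb D'$ that is bounded near $t$.

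**Step 3: conclusion.** Apply the Hörmander–Bombieri theorem with the weight $2m\Phi$. It gives $h$ with $h(t)=1$ and
$$\int_{\mathbb D'}|h|^2|G^*|^{-2m}\langle z\rangle^{-6d}dz<\infty .$$
Cauchy's estimates on the balls (12) give $|\nabla^jh(z)|\le C\langle z\rangle^{3d}|G(z)|^{m-N(d+j)}$. It suffices to take $m\ge N(d+k)+2$. ∎

**Proposition 9.** *Assume $(\mathbb A_X)$ and $(\mathbb A_{1,\beta})$ with $\nu<0$, and fix $s\ne t$. Almost surely, some $h\in\mathbb H_*$ satisfies (6).*

*Proof.* Let $\gamma=\min(|\nu|,1)/4$. By (4), $\mathbb E|\nabla X(z)|^2\le C(1-|y|)^{4\gamma-2}$. So, almost surely, for every integer $p$,
$$\int_{\mathbb D}|\nabla X|^p(1-|y|)^{(1-2\gamma)p}\langle x\rangle^{-d-1}dz<\infty .$$
For $p$ large, the sub-mean inequality gives $|\nabla X(z)|\le C\langle x\rangle(1-|y|)^{\gamma-1}$. By the Hardy–Littlewood lemma, $G=e^{-z\cdot z}F$ is uniformly $\gamma$-Hölder on $\overline{\mathbb D}$. Moreover $|G|\le Ce^{-|x|^2/2}$, and $G(t)\ne0$ almost surely.

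Apply Lemma 8 with $2k\ge\beta+(d-1)/2$. Replace the function it provides by
$$\big((z-s)\cdot(t-s)\big)\,\big(h(z)+\overline{h(\bar z)}\big).$$
The new function $h$ is real on $\mathbb R^d$ and satisfies (6). Its derivatives up to order $k$ are $O(e^{-|x|^2/2})$ on $\mathbb D$. By Plancherel's identity and Fatou's lemma,
$$\int|\hat h(\xi)|^2\langle\xi\rangle^{2k}e^{-2y\cdot\xi}d\xi\le C\qquad\text{for all }|y|\le1 .$$
Averaging over $|y|=1$ gives $\int|\hat h|^2\langle\xi\rangle^{2k-(d-1)/2}e^{2|\xi|}d\xi<\infty$. Hence $\int|\hat h|^2/f_*<\infty$, that is, $h\in\mathbb H_*$. ∎

### 3.6 Proof of Theorem 2

*Case $\alpha>1$.* Take two copies of $X$ that are conditionally independent given $\mathcal E(\mathcal T)$. On $\{\mathcal L(\mathcal T)\ne\emptyset\}$, Theorem 1 shows that the two functions $X-u$ are proportional. The factor is positive, because the excursion sets agree. It equals $1$, because both copies are ergodic and so have spatial variance $1$. The conditional law is therefore a point mass.

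*Case $\alpha=1$.* If $\nu\ge0$, combine Propositions 4 and 6. If $\nu<0$, combine Propositions 5 and 9.

*Case $\alpha<1$.* Almost surely, a small ball around $t$ avoids both $s$ and the level set. Fix $\alpha'\in(\alpha,1)$. There is a function $h$ supported in this ball with $h(t)=1$ and $|\hat h(\xi)|\le C\exp(-|\xi|^{\alpha'})$ [Ingham, 1934]. It belongs to $\mathbb H_*$ and satisfies (6), so Proposition 5 applies. ∎

## 4 Discussion

**Pixelated images.** In case (a) of Theorem 2, observe the colors on nested finite grids that become dense in a fixed window. By martingale convergence, the conditional mean of $X(t)$ tends to $X(t)$ almost surely on the event that the window meets the level set. In case (b), no refinement or enlargement of the image achieves this.

**Stability.** These are statements about information, and we prove no rate. Recovery involves analytic continuation. Reconstruction from a single level is already known to need very high precision for band-limited signals [Zakhor and Oppenheim, 1990].

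**What remains open.** We do not treat entire covariances of infinite order,$\,$nor quasi-analytic tails such as $\exp(-|\xi|/\log|\xi|)$. For $\alpha=1$, our recovery uses the law of the field, and we do not prove that the complex level set is connected.

## A Appendix: Bulinskaya-type lemmas

**Lemma 10.** *Assume $(\mathbb A_X)$, and let $\mathbb D$ be a tube as in Section 1.3. Almost surely, $\nabla F\ne0$ on $Z$. Moreover, for every Borel function $g\ge0$,*
$$\mathbb E\int_Z\frac{g}{|\nabla F|}\,d\mathcal H^{2d-2}\le C\int_{\mathbb D}g(z)\Big(1+\frac1{|y|}\Big)\frac{(\mathbb E|\nabla X(z)|^2)^{1/2}}{L(y)}\,dz .$$

Note that $1/|y|$ is locally integrable, since $d\ge2$.

*Proof.* The real and imaginary parts of $X(z)$ are independent, with variances $(L+1)/2$ and $(L-1)/2$. Also $L(y)\ge1+2y^\top\Lambda y$.

At real points, the first claim is Bulinskaya's lemma. Near a non-real point $z_0$, regress on $X(z_0)$ to write $X=Y+S_1h_1+S_2h_2$. Here $S=(S_1,S_2)$ is standard normal and independent of $Y$, and $h_1(z),h_2(z)$ are linearly independent over $\mathbb R$ near $z_0$. The equation $F(z)=0$ then reads $S=\Theta_Y(z)$, for a smooth map $\Theta_Y$. A singular zero makes $S$ a critical value of $\Theta_Y$. This has probability zero by Sard's theorem.

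The set $Z\cap\mathbb R^d$ is negligible for $\mathcal H^{2d-2}$. So it suffices to prove the inequality for continuous $g$ with compact support in $\mathbb D\setminus\mathbb R^d$. The real Jacobian of $F$ is $|\nabla F|^2$. By the coarea formula, the integral over $Z$ is the limit of $(\pi\varepsilon^2)^{-1}\int g\,|\nabla F|\,\mathbf 1_{\{|F|<\varepsilon\}}dz$ as $\varepsilon\to0$. By Fatou's lemma, its expectation is at most
$$\int g(z)\,p_{X(z)}(u)\,\mathbb E\big[\,|\nabla X(z)|\ \big|\ X(z)=u\big]\,dz .$$
The density satisfies $p_{X(z)}\le\pi^{-1}(L^2-1)^{-1/2}\le C(1+|y|^{-1})/L$. By Gaussian regression, the conditional second moment of $|\nabla X(z)|$ is at most $(1+u^2)\,\mathbb E|\nabla X(z)|^2$. ∎

**Lemma 11.** *Under $(\mathbb A_X)$, almost surely, for all $p\in\mathbb R^d$,*
$$|X(p)|+|\nabla X(p)|+|\nabla^2X(p)|\le C\langle p\rangle,\qquad |F(p)|+|\nabla F(p)|\ge c\langle p\rangle^{-2d-3}.$$

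*Proof.* By Fernique's theorem and the Borel–Cantelli lemma, the $\mathcal C^2$ norm of $X$ on a unit lattice cube at distance $R$ from the origin is at most $R$, for all but finitely many cubes. This gives the first bound.

In such a cube, take a grid of mesh $\varepsilon=R^{-2d-3}$. If $|F|+|\nabla F|<\varepsilon$ somewhere in the cube, then $|F|+|\nabla F|\le C\varepsilon R$ at a grid point. The latter event has probability at most $C\varepsilon^{-d}(\varepsilon R)^{d+1}=CR^{-d-2}$, which is summable over the cubes. Bulinskaya's lemma handles the finitely many remaining cubes. ∎
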